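# A Short Proof of Robust Collaborative Learning with Linear Gradient Overhead

Claude

*Autonomous unpublished manuscript*

## Abstract

MoNNA (Farhadkhani et al., 2023) lets $n$ asynchronous machines minimize a smooth non-convex loss when $f\le n/11$ of them behave arbitrarily, with a gradient overhead linear in $f$. Its published analysis combines a pairwise matching argument, coupled drift recursions and a Lyapunov function. We give a self-contained proof from three short lemmas: a contraction bound obtained from one application of Cauchy–Schwarz, an induction on a single scalar, and a deterministic inequality for the heavy-ball method. The proof keeps the fault threshold, the parameter choices and the per-node guarantee. It yields smaller constants, and it holds even if faulty machines send different vectors to different recipients. We also identify a superfluous factor $L$ in one constant of the printed theorem, and show that the printed statement needs correcting when $L$ is small.

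## 1. Introduction

In collaborative learning, each of $n$ nodes draws data from its own distribution, and all of them seek a model that fits the combined data. The usual method alternates local stochastic gradient steps with averaging of the local models. One faulty node can move an average anywhere, so the averaging has to be replaced by a robust rule.

**Robust learning with MoNNA.** Farhadkhani et al. (2023) combine local momentum with *nearest neighbor averaging* (NNA), in which a node ignores the $f$ received models farthest from its own. Their main theorem gives an explicit finite-time bound for $n\ge 11f$. It implies that after $T$ iterations, the output of every correct node has expected squared gradient norm of order

$$\sqrt{\frac{\sigma^2(1+f)}{nT}}+\frac fn\,\zeta^2 ,\tag{1}$$

up to terms of order $1/T$. Here $\sigma$ measures gradient noise and $\zeta$ measures data heterogeneity. This paper gives a simpler proof of the explicit bound.

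### 1.1 Prior Work

The original proof has four main lemmas and three auxiliary ones. Later peer-to-peer results (Gaucher et al., 2025; El Mrini et al., 2025) study other mixing rules and derive convergence through the same framework. To our knowledge, no other proof of the asynchronous theorem has appeared.

**Mixing.** When all correct vectors are received, short mean-square bounds for nearest neighbor rules are known (Allouah et al., 2023; Gaucher et al., 2025). The contraction property we use is the *$r$-robustness* of the latter work. Those bounds do not cover asynchrony, where $f$ correct vectors may be missing. From Farhadkhani et al. (2023) we retain two ideas: charging each accepted faulty vector to a rejected correct one, and expanding the difference between the NNA output and the correct mean as a weighted sum.

**Momentum.** Karimireddy et al. (2021) showed that momentum damps the noise an adversary can exploit. Lyapunov analyses of this effect remain standard (Ruan et al., 2026). The change of variables in our Lemma 3 is classical (Ghadimi et al., 2015; Yan et al., 2018; Yu et al., 2019), and a Nesterov version has been used with a trusted server (arXiv:2511.02657). Also with a server, Gaucher et al. (2026) treat robust aggregation as an inexact gradient oracle, and Otsuka et al. (2026) follow the point that an exact average of the correct momentums would reach. Our reference point $z_t$ is the peer-to-peer analogue of theirs.

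### 1.2 Contributions

**One inequality for mixing.** We compare each output of asynchronous NNA with the mean of the correct *inputs*. This bounds the disagreement and the bias together. Since two recipients are never compared with each other, the signed echo broadcast of the original algorithm is not needed.

**One scalar for drift.** We measure drift from that same mean and work with norms instead of their squares. The coupling between models and momentums then reduces to the triangle inequality.

**A deterministic descent argument.** We collect noise, drift and faults into one error term, and prove the optimization bound for an arbitrary error sequence. No recursion for the momentum deviation is needed, and no Lyapunov function has to be tuned.

| Task | Farhadkhani et al. (2023) | This paper |
|---|---|---|
| Mixing | Sorted matching between pairs of recipients, then a separate bias bound | One weighted sum (Lemma 1) |
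| Drift | Coupled recursions for models and momentums | One scalar induction (Lemma 2) |
| Descent | Deviation recursion, growth lemma, Lyapunov function | One telescoping sum (Lemma 3) |

*Table 1. The steps of the two proofs.*

### 1.3 Paper Organization

Section 2 fixes the model. Section 3 recalls the algorithm and states the theorem. Section 4 presents the three lemmas, and Section 5 concludes. Appendix A contains the full convergence proof, and Appendix B concerns the printed constant.

## 2. Problem Statement

Let $\mathcal C$ be a set of $h=n-f$ correct nodes. The other $f$ nodes are called faulty and may act arbitrarily. Node $i\in\mathcal C$ has loss $Q^{(i)}(\theta)=\mathbb E_{x\sim\mathcal D_i}\,q(\theta,x)$ on $\mathbb R^d$, with $\nabla Q^{(i)}(\theta)=\mathbb E_{x\sim\mathcal D_i}\nabla q(\theta,x)$. We write

$$Q=\frac1h\sum_{i\in\mathcal C}Q^{(i)},\qquad Q^*=\inf Q>-\infty .$$

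**Communication model.** Messages between correct nodes arrive eventually, in an order chosen by an adversary. In each iteration, a node accepts at most one vector from each sender. A faulty node may stay silent or send different vectors to different nodes. Executions that use signed echo broadcast are a special case.

**Robustness.** An algorithm is *$(f,\epsilon)$-resilient* if the output $\hat\theta^{(i)}$ of every $i\in\mathcal C$ satisfies $\mathbb E\|\nabla Q(\hat\theta^{(i)})\|^2\le\epsilon$. We make the three assumptions of the original theorem, for all $i\in\mathcal C$ and $\theta,\theta'\in\mathbb R^d$.

**Assumption 1 (Smoothness).** $\|\nabla Q^{(i)}(\theta)-\nabla Q^{(i)}(\theta')\|\le L\|\theta-\theta'\|$.

**Assumption 2 (Variance).** $\mathbb E_{x\sim\mathcal D_i}\|\nabla q(\theta,x)-\nabla Q^{(i)}(\theta)\|^2\le\sigma^2$.

**Assumption 3 (Heterogeneity).** $\frac1h\sum_{j\in\mathcal C}\|\nabla Q^{(j)}(\theta)-\nabla Q(\theta)\|^2\le\zeta^2$.

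## 3. MoNNA

### 3.1 Description

As in the original theorem, there is one coordination round per iteration. Every correct node $i$ starts from $\theta^{(i)}_0=\theta_0$ and $m^{(i)}_{-1}=0$, and runs two phases for $t=0,\dots,T-1$.

**Local phase.** The node draws $x\sim\mathcal D_i$, independently of everything that has happened so far, and sets

$$g^{(i)}_t=\nabla q(\theta^{(i)}_t,x),\qquad m^{(i)}_t=\beta m^{(i)}_{t-1}+(1-\beta)g^{(i)}_t .$$

**Coordination phase.** The node sends the vector $\theta^{(i)}_t-\gamma m^{(i)}_t$ to all others and waits for $n-f-1$ vectors. It rejects the $f$ that are farthest from its own, breaking ties arbitrarily. Then $\theta^{(i)}_{t+1}$ is the average of the remaining $n-2f$ vectors, its own included.

The output $\hat\theta^{(i)}$ is drawn uniformly from $\theta^{(i)}_0,\dots,\theta^{(i)}_{T-1}$.

### 3.2 Convergence & Robustness

Put $\Delta=Q(\theta_0)-Q^*$. We take $L,\sigma>0$, so that the expressions below are defined, and read $1/c_1$ as $+\infty$ when $f=0$.

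> **Theorem 1.** Let Assumptions 1–3 hold and let $n\ge 11f$. Define
> $$\alpha=\frac{9.88f}{n-f},\qquad \lambda=\frac{9f}{n-f},\qquad c_0=12\Delta,\qquad c_1=\frac{18\alpha(1+\alpha)}{(1-\alpha)^2},$$
> $$c_2^\circ=72\Big(\frac3{n-f}+2c_1+\frac{9\lambda}2(2c_1+3)\Big),\qquad c_3=6\Big(6c_1+\frac{9\lambda}2(4c_1+9)\Big).$$
> Choose any $c_2\ge c_2^\circ$, put $c_4=9nc_0c_1/c_2$, and run MoNNA with
> $$\gamma=\min\Big\{\frac1{12L},\ \frac1L\sqrt{\frac2{3c_1}},\ \sqrt{\frac{c_0}{c_2LT\sigma^2}}\Big\},\qquad \beta=\sqrt{1-12\gamma L}.$$
> Then every $T\ge1$ and $i\in\mathcal C$ satisfy
> $$\mathbb E\|\nabla Q(\hat\theta^{(i)})\|^2\le 2\sqrt{\frac{c_0c_2L\sigma^2}T}+\frac{12Lc_0}T+\frac{Lc_0}T\sqrt{\frac{3c_1}2}+\frac{c_4L}T\Big(1+\frac{\zeta^2}{\sigma^2}\Big)+c_3\zeta^2 .$$
> For $0<c_2<c_2^\circ$, the same holds with the leading factor $2$ replaced by $1+c_2^\circ/c_2$.

This is the bound of Farhadkhani et al. (2023, Theorem 1), without their additional term $36\sigma^2/((n-f)T)$.

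**The constant $c_2$.** The original statement prints $c_2=Lc_2^\circ$. Its proof uses $c_2$ as the coefficient of $\gamma L\sigma^2$, and that coefficient is $c_2^\circ$, so $L$ is counted twice. Theorem 1 gives the intended statement, $c_2=c_2^\circ$, for every $L$. It gives the printed statement for every $L\ge1$. For small $L$ the printed statement is false, as Appendix B shows.

**Corollary 1.** *Take $c_2=c_2^\circ$, regard $L$ and $\Delta$ as constants, and omit terms of order $1/T$. Then MoNNA is $(f,\epsilon)$-resilient with $\epsilon$ of order (1).*

## 4. Convergence Analysis

In this section and in the proofs of its statements, Assumptions 1–3 hold, $n\ge11f$, and the parameters are any that satisfy

$$0<\gamma L\le\min\{1/12,\ 1/\sqrt{c_1}\},\qquad \beta=\sqrt{1-12\gamma L}.\tag{2}$$

A bar denotes an average over $\mathcal C$. Note that $\alpha\le0.988$.

### 4.1 Contraction of NNA

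One round of NNA brings the correct vectors closer to their previous mean.

> **Lemma 1.** If the correct nodes enter a coordination phase with vectors $x^{(i)}$ and leave it with vectors $y^{(i)}$, then
> $$\sum_{i\in\mathcal C}\|y^{(i)}-\bar x\|^2\le\alpha\sum_{i\in\mathcal C}\|x^{(i)}-\bar x\|^2 .$$

### 4.2 Drift

In view of Lemma 1, we follow the mean taken just *before* mixing:

$$z_0=\theta_0,\qquad z_{t+1}=\bar\theta_t-\gamma\bar m_t .$$

For a family $x=(x^{(i)})_{i\in\mathcal C}$ of random vectors, let

$$\|x\|_*=\Big(\frac1h\sum_{i\in\mathcal C}\mathbb E\|x^{(i)}\|^2\Big)^{1/2}.$$

A single random vector is identified with a constant family. The noise level that remains after momentum is

$$\nu=\sigma\sqrt{1-\beta^2}=\sigma\sqrt{12\gamma L}\le\sigma .$$

> **Lemma 2.** For all $t$, we have $\|\theta_t-z_t\|_*\le R:=\frac12\gamma\sqrt{c_1}\,(\zeta+\nu)$.

### 4.3 Polyak's Momentum with Errors

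For a sequence $v=(v_t)_{t\ge0}$, define its moving average and its root mean square by

$$M_t[v]=(1-\beta)\sum_{s=0}^t\beta^{t-s}v_s,\qquad |v|=\Big(\frac1T\sum_{t=0}^{T-1}\|v_t\|^2\Big)^{1/2}.$$

The weights in $M_t$ are nonnegative and sum to at most $1$, and $m^{(i)}_t=M_t[g^{(i)}]$. The next lemma is deterministic.

> **Lemma 3.** Let $(\varepsilon_t)$ be any sequence of vectors. If $z_0=\theta_0$ and
> $$z_{t+1}=z_t-\gamma\,(M_t[G]+\varepsilon_t),\qquad G_t=\nabla Q(z_t),$$
> then $|G|\le\frac32\big(\sqrt{2\Delta/(\gamma T)}+|\varepsilon|\big)$.

### 4.4 Combining the Steps

The sequence $z_t$ of Section 4.2 obeys the recursion in Lemma 3, with errors controlled by Lemma 2. This gives a bound for every admissible learning rate, from which Theorem 1 follows by substitution.

> **Proposition 1.** For every $T\ge1$ and $i\in\mathcal C$,
> $$\mathbb E\|\nabla Q(\hat\theta^{(i)})\|^2\le\frac{9\Delta}{\gamma T}+\Big(\frac{216}h+96c_1\Big)\gamma L\sigma^2+8c_1\zeta^2+4hc_1\gamma^2L^2(\sigma^2+\zeta^2).$$

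## 5. Concluding Remarks

The proof uses NNA only through Lemma 1. Proposition 1 therefore holds for any mixing rule that satisfies the inequality of that lemma with some $\alpha<1$, with $c_1$ computed from that $\alpha$. We have not revisited the separate multi-round result of Farhadkhani et al. (2023) for $n>5f$. The constant in Lemma 1 is not optimized, and it would be useful to know the largest fraction of faults for which one asynchronous round of NNA still contracts.

# Appendix

## A. Convergence Proof

We first deduce Proposition 1 and Theorem 1 from the three lemmas, and then prove the lemmas.

**Notation.** Split each stochastic gradient as

$$g^{(i)}_t=\nabla Q^{(i)}(z_t)+e^{(i)}_t+\xi^{(i)}_t,\tag{3}$$

where $e^{(i)}_t=\nabla Q^{(i)}(\theta^{(i)}_t)-\nabla Q^{(i)}(z_t)$ and $\xi^{(i)}_t=g^{(i)}_t-\nabla Q^{(i)}(\theta^{(i)}_t)$. By Assumption 1,

$$\|e_t\|_*\le L\|\theta_t-z_t\|_* .\tag{4}$$

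Each $\xi^{(i)}_t$ has mean zero given everything that precedes its draw, so these vectors are pairwise orthogonal in $L^2$. Each has second moment at most $\sigma^2$, and the squared weights of $M_t$ sum to at most $\frac{1-\beta}{1+\beta}\le1-\beta^2$. Hence

$$\|M_t[\xi]\|_*\le\nu,\qquad \|M_t[\bar\xi]\|_*\le\nu/\sqrt h .\tag{5}$$

### A.1 Proof of Proposition 1

Averaging (3) over $\mathcal C$ gives $\bar m_t=M_t[G]+M_t[\bar e]+M_t[\bar\xi]$. So $z_t$ satisfies the recursion of Lemma 3 with

$$\varepsilon_t=M_t[\bar\xi]+M_t[\bar e]-(\bar\theta_t-z_t)/\gamma .$$

Averaging over $\mathcal C$ does not increase $\|\cdot\|_*$. By (4), (5) and Lemma 2,

$$\|\varepsilon_t\|_*\le\frac\nu{\sqrt h}+LR+\frac R\gamma\le\frac\nu{\sqrt h}+\frac23\sqrt{c_1}\,(\zeta+\nu),$$

where we used $(1+\gamma L)/2\le 2/3$.

Fix $i\in\mathcal C$. On every sample path, smoothness and Lemma 3 give

$$|\nabla Q(\theta^{(i)})|\le\frac32\sqrt{\frac{2\Delta}{\gamma T}}+\frac32|\varepsilon|+L\,|\theta^{(i)}-z| .$$

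The second moment of the left side is $\mathbb E\|\nabla Q(\hat\theta^{(i)})\|^2$. Lemma 2 gives $\mathbb E\|\theta^{(i)}_t-z_t\|^2\le hR^2$. By the triangle inequality in $L^2$,

$$\big(\mathbb E\|\nabla Q(\hat\theta^{(i)})\|^2\big)^{1/2}\le\frac32\sqrt{\frac{2\Delta}{\gamma T}}+\frac{3\nu}{2\sqrt h}+\sqrt{c_1}\,\nu+\sqrt{c_1}\,\zeta+L\sqrt h\,R .$$

Squaring, and using $(a+b_1+\dots+b_4)^2\le2a^2+8\sum_k b_k^2$, we get

$$\mathbb E\|\nabla Q(\hat\theta^{(i)})\|^2\le\frac{9\Delta}{\gamma T}+\Big(\frac{18}h+8c_1\Big)\nu^2+8c_1\zeta^2+8hL^2R^2 .$$

Finally, $\nu^2=12\gamma L\sigma^2$ and $R^2\le\frac12\gamma^2c_1(\sigma^2+\zeta^2)$. ∎

### A.2 Proofs of Theorem 1 and Corollary 1

If $\Delta=0$, then $\gamma=0$, and by Lemma 1 all correct nodes stay at the minimizer $\theta_0$. Otherwise (2) holds. We have $9\Delta\le c_0$, $\ 216/h+96c_1\le c_2^\circ$, $\ 8c_1\le c_3$ and $4h\le9n$. Proposition 1 therefore gives

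$$\mathbb E\|\nabla Q(\hat\theta^{(i)})\|^2\le\frac{c_0}{\gamma T}+c_2^\circ\gamma L\sigma^2+9nc_1\gamma^2L^2(\sigma^2+\zeta^2)+c_3\zeta^2 .$$

In the first term, use

$$\frac1\gamma\le12L+L\sqrt{\frac{3c_1}2}+\sqrt{\frac{c_2LT\sigma^2}{c_0}} .$$

In the next two, use $\gamma\le\sqrt{c_0/(c_2LT\sigma^2)}$. The result is the stated bound with leading factor $1+c_2^\circ/c_2$, which is at most $2$ when $c_2\ge c_2^\circ$.

For the corollary, $\alpha\le0.988$ implies $c_1=O(f/n)$. Since also $\lambda=O(f/n)$, we get $c_2^\circ=O((1+f)/n)$ and $c_3=O(f/n)$. ∎

### A.3 Proof of Lemma 1

NNA commutes with translations, so assume $\bar x=0$. Put $N=n-2f$ and $\rho^2=\frac1h\sum_{k\in\mathcal C}\|x^{(k)}\|^2$.

Fix $i\in\mathcal C$. Let $A$ be the set of $N$ nodes whose vectors $i$ averages, and let $b\le f$ of them be faulty. For a faulty $j\in A$, write $x^{(j)}$ for the vector that $j$ sent to $i$.

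At most $f-b$ of the $f$ rejected senders are faulty, so at least $b$ are correct. Assign to each faulty $j\in A$ a distinct rejected correct sender $\pi(j)$. The selection rule gives $\|x^{(j)}-x^{(i)}\|\le\|x^{(\pi(j))}-x^{(i)}\|$, and so

$$\|x^{(j)}\|\le\|x^{(\pi(j))}\|+2\|x^{(i)}\| .$$

Since $\bar x=0$, we can write $y^{(i)}=\frac1N\sum_{j\in A}x^{(j)}-\frac1h\sum_{k\in\mathcal C}x^{(k)}$. It follows that

$$\|y^{(i)}\|\le\sum_{k\in\mathcal C}w_k\|x^{(k)}\|+\frac{2f}N\|x^{(i)}\|,$$

where

$$w_k=\begin{cases}\frac1N-\frac1h&\text{for the }N-b\text{ correct nodes in }A,\\[2pt] \frac1N+\frac1h&\text{for the }b\text{ nodes }\pi(j),\\[2pt] \frac1h&\text{for the other }f\text{ correct nodes.}\end{cases}$$

Using $h=N+f$,

$$\sum_{k\in\mathcal C}w_k^2=N\Big(\frac1N-\frac1h\Big)^2+\frac{4b}{Nh}+\frac f{h^2}=\frac{f+4b}{Nh}\le\frac{5f}{Nh}.$$

Cauchy–Schwarz now gives $\|y^{(i)}\|\le\sqrt{5f/N}\,\rho+(2f/N)\|x^{(i)}\|$. Taking the root mean square over $i\in\mathcal C$,

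$$\Big(\frac1h\sum_{i\in\mathcal C}\|y^{(i)}\|^2\Big)^{1/2}\le\sqrt{\frac fN}\,\Big(\sqrt5+2\sqrt{\frac fN}\Big)\rho .$$

From $n\ge11f$ we have $f/N\le1/9$ and $h/N\le10/9$. The square of the factor in front of $\rho$ is therefore at most

$$\frac{10}9\Big(\sqrt5+\frac23\Big)^2\frac fh\le9.37\,\frac fh\le\alpha .\qquad∎$$

### A.4 Proof of Lemma 2

Let $S(x)=\|x-\bar x\|_*$. This is a seminorm. Because the mean minimizes the sum of squared distances, $S(x)\le\|x-w\|_*$ for every random vector $w$.

We use induction on $t$. At $t=0$ the left side is zero. Suppose the bound holds up to time $t$, so that in particular $S(\theta_t)\le R$. Apply $M_t$ to (3), and bound the three parts by Assumption 3, (4) and (5) respectively:

$$S(m_t)\le\zeta+LR+\nu\le\tfrac32(\zeta+\nu).$$

The last step uses $\gamma L\sqrt{c_1}\le1$. The inputs $\theta_t-\gamma m_t$ of the coordination phase have mean $z_{t+1}$, so Lemma 1 gives

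$$\|\theta_{t+1}-z_{t+1}\|_*\le\sqrt\alpha\,S(\theta_t-\gamma m_t)\le\sqrt\alpha\,\Big(R+\tfrac32\gamma(\zeta+\nu)\Big).$$

By the definition of $R$, the right side is at most $R$ provided that $3\sqrt\alpha/(1-\sqrt\alpha)\le\sqrt{c_1}$. This holds because

$$\frac{9\alpha}{(1-\sqrt\alpha)^2}=\frac{9\alpha(1+\sqrt\alpha)^2}{(1-\alpha)^2}\le\frac{18\alpha(1+\alpha)}{(1-\alpha)^2}=c_1 .\qquad∎$$

### A.5 Proof of Lemma 3

Put $a_t=M_t[G]$ and $a_{-1}=0$, and define

$$u_t=z_t-\tau a_{t-1},\qquad \tau=\frac{\gamma\beta}{1-\beta}=\frac{\beta(1+\beta)}{12L}\le\frac1{6L}.$$

The identity $a_t=\beta a_{t-1}+(1-\beta)G_t$ gives $\tau(a_t-a_{t-1})=\gamma(G_t-a_t)$. Hence

$$u_0=\theta_0,\qquad u_{t+1}=u_t-\gamma(G_t+\varepsilon_t).$$

Let $H_t=\nabla Q(u_t)$. By smoothness, $\|H_t-G_t\|\le\|a_{t-1}\|/6$. By convexity, $\|a_t\|^2\le(1-\beta)\sum_{s\le t}\beta^{t-s}\|G_s\|^2$. Summing over $t$ gives $|a|\le|G|$, and therefore

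$$|H-G|\le|G|/6 .\tag{6}$$

Since $Q$ is $L$-smooth and $\gamma L\le1$,

$$Q(u_{t+1})-Q(u_t)\le-\gamma\langle H_t,G_t+\varepsilon_t\rangle+\frac\gamma2\|G_t+\varepsilon_t\|^2=\frac\gamma2\Big(\|H_t-G_t-\varepsilon_t\|^2-\|H_t\|^2\Big).$$

Summing over $t<T$ and using $Q(u_T)\ge Q^*$ yields $|H|^2\le2\Delta/(\gamma T)+|H-G-\varepsilon|^2$. Taking square roots and applying (6),

$$|G|\le|H|+|H-G|\le\sqrt{\frac{2\Delta}{\gamma T}}+|\varepsilon|+2|H-G|\le\sqrt{\frac{2\Delta}{\gamma T}}+|\varepsilon|+\frac{|G|}3 .$$

Rearranging proves the lemma. ∎

## B. The Printed Value of $c_2$

We show that the original statement, read literally with $c_2=Lc_2^\circ$, fails for small $L$. Take $n=d=1$, $f=0$, and

$$q(\theta,x)=\tfrac L2\theta^2+x\theta,\qquad x\text{ uniform on }\{-1,1\},\qquad L=1/T,\qquad \theta_0=T/2 .$$

Then $\sigma=1$, $\ \zeta=c_1=c_3=c_4=0$, $\ c_0=3T/2$ and $c_2=216L$. These values give $\gamma=1/(12L)$ and $\beta=0$. The printed bound, including its term $36\sigma^2/((n-f)T)$, equals

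$$36L+18L+36/T=90/T .$$

The iterates satisfy $\nabla Q(\theta_{t+1})=\frac{11}{12}\nabla Q(\theta_t)-\frac1{12}x_t$, where the sample $x_t$ is independent of $\theta_t$. Thus $\mathbb E\|\nabla Q(\theta_t)\|^2\ge1/144$ for all $t\ge1$, and

$$\mathbb E\|\nabla Q(\hat\theta)\|^2\ge\frac{T-1}{144\,T}.$$

This exceeds $90/T$ once $T>12961$. Deleting the factor $L$ from $c_2$ repairs the statement and leaves the rate (1) unchanged.
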